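# Probability estimation for large-margin classifiers: a short proof by monotone chaining

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang, Shen & Liu (2008) estimate a class probability from the signs of a sequence of weighted large-margin classifiers, and give an exponential bound for the $L_1$ error. Their proof rests on a large-deviation inequality under bracketing entropy, which in turn requires chaining with adaptive truncation. This article gives a short proof that quotes no result from empirical process theory. Each loss is approached from below by an increasing chain of brackets. The increments are then nonnegative, so their lower tails are sub-Gaussian and adaptive truncation is not needed. One dyadic sum and Markov's inequality complete the argument, with no union bound over the classifiers. Two examples show that normalizations made in the original proof belong in the statement.

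*Some key words:* Bracketing entropy; Chaining; Class probability; Rate of convergence; Weighting.

## 1. INTRODUCTION

A large-margin classifier trained with class weights $1-\pi$ and $\pi$ aims to decide whether $p(x)=\mathrm{pr}(Y=1\mid X=x)$ exceeds $\pi$. Wang et al. (2008) let $\pi$ run over a grid and estimate $p(x)$ by the place where the decision changes. Their main result, Theorem 3, bounds the $L_1$ error under assumptions on approximation, local smoothness and bracketing entropy.

Their proof partitions the candidate functions by excess risk and by penalty, and applies Theorem 3 of Shen & Wong (1994) to each piece. Most of the difficulty lies in that theorem, on which later analyses such as Kim et al. (2018) also rely. The standard proofs of such inequalities use the adaptive truncation of Bass (1985) and Ossiander (1987), in which a chain is stopped, separately at each sample point, before its links become too large for Bernstein's inequality; see Pollard (2002). Panchenko (2002) appeals to truncation even for a one-sided bound, and Massart & Nédélec (2006) avoid it by working with $L_1$ brackets instead of $L_2$ brackets.

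In this article we keep the $L_2$ brackets and dispense with adaptive truncation. An empirical minimizer is misled only when a sample mean falls below its expectation. For a nonnegative variable, the second moment alone gives a sub-Gaussian bound for that event. Running maxima of lower brackets make every link after the first nonnegative, so ordinary chaining suffices. The whole proof uses no probability bound other than Markov's inequality and the union bound.

Several ingredients are known. Chaining with brackets goes back to Dudley (1978), and the lower-tail bound for nonnegative variables appears in Maurer (2003). Aistleitner (2011) chains along nested boxes, and Kämper et al. (2026) treat classes that have nested monotone bracketing covers. Dyadic peeling is standard (van de Geer, 2000), as is localization by penalized excess risk (Steinwart & Christmann, 2008, Ch. 7). The reduction from probability estimation to sign errors is that of Wang et al. (2008), sharpened here by a factor of two. We have not found an earlier use of running maxima to remove adaptive truncation for a general class.

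## 2. ESTIMATION

### 2.1. Weighted classifiers

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$, with $Y=\pm1$. Write $Ph=E\{h(Z)\}$, $P_nh=n^{-1}\sum_i h(Z_i)$ and $\nu_nh=Ph-P_nh$. Norms refer to the law of $Z$, and $\mathrm{sign}(0)=1$.

Let $\ell\ge0$ be a margin loss, such as the hinge loss or the $\psi$-loss. Let $J\ge0$ be a penalty on a class $\mathcal F$, which may vary with $n$. For $\pi\in[0,1]$, put $V(f,z)=S(y)\ell\{yf(x)\}$, where $S(1)=1-\pi$ and $S(-1)=\pi$. Given $\lambda>0$, let $\hat f_\pi$ be a measurable minimizer over $\mathcal F$ of

$$P_nV(f,\cdot)+\lambda J(f). \tag{1}$$

Its target is the Bayes rule $\bar f_\pi=\mathrm{sign}(p-\pi)$.

### 2.2. The probability estimator

Let $\pi_j=(j-1)/m$ for $j=1,\dots,m+1$. Algorithm 1 of Wang et al. (2008) returns $\hat p(x)=(\pi^*+\pi_*)/2$, where

$$\pi^*=\max[\pi_j:\mathrm{sign}\{\hat f_{\pi_j}(x)\}=1],\qquad \pi_*=\min[\pi_j:\mathrm{sign}\{\hat f_{\pi_j}(x)\}=-1].$$

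An empty maximum is $0$ and an empty minimum is $1$. The fitted signs need not be monotone in $j$, but each wrong sign costs at most $1/2$.

LEMMA 1. *With $D_\pi=\|\mathrm{sign}(\hat f_\pi)-\bar f_\pi\|_1$,*

$$\|\hat p-p\|_1\le\frac1{2m}+\frac14\sum_{j=1}^{m+1}D_{\pi_j}.$$

## 3. ASYMPTOTIC THEORY

### 3.1. The error bound

The assumptions are those of Wang et al. (2008), with the conventions of their proof, which are discussed in § 3.3. They are imposed at every grid weight $\pi$, with common constants and sequences.

*Assumption 1.* (Approximation error.) There are $f_\pi^*\in\mathcal F$ and positive $s_n\to0$ with $E\{V(f_\pi^*,Z)-V(\bar f_\pi,Z)\}\le s_n$.

Let the constant $T>0$ bound $V(\bar f_\pi,Z)$ and $V(f_\pi^*,Z)$ almost surely. Put $V^T=\min(V,T)$ and $e(f)=E\{V^T(f,Z)-V(\bar f_\pi,Z)\}$.

*Assumption 2.* (Conversion formula.) There are constants $\alpha\ge0$, $\beta\in[0,1]$, $a_1,a_2>0$ and $\delta_0\in(0,1]$ such that, whenever $f\in\mathcal F$, $0<\delta\le\delta_0$ and $e(f)\le\delta$,

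$$\|\mathrm{sign}(f)-\bar f_\pi\|_1\le a_1\delta^\alpha, \tag{2}$$

$$\mathrm{var}\{V^T(f,Z)-V(\bar f_\pi,Z)\}\le a_2\delta^\beta. \tag{3}$$

Let $H_B(w,\mathcal G)$ be the logarithm of the least number of brackets $\{g:l\le g\le l'\}$, with $\|l'-l\|_2\le w$, that cover $\mathcal G$. Set $J_\pi^*=\max\{J(f_\pi^*),1\}$ and

$$g_f=V^T(f,\cdot)-V(f_\pi^*,\cdot),\qquad \mathcal F^V(k)=\{g_f:f\in\mathcal F,\ J(f)\le kJ_\pi^*\}.$$

*Assumption 3.* (Metric entropy.) There is an $\epsilon_n>0$ such that, for every $k\ge2$,

$$\int_{a_4L_k}^{a_3^{1/2}L_k^{\beta/2}}H_B^{1/2}\{w,\mathcal F^V(k)\}\,dw\le a_5n^{1/2}L_k, \tag{4}$$

where $L_k=\min\{\epsilon_n^2+\lambda(k/2-1)J_\pi^*,1\}$ and the positive constants satisfy

$$a_3\ge\max(4a_2,T^2/\delta_0,1),\qquad a_4\le2^{-6},\qquad a_5\le2^{-11}. \tag{5}$$

Write $\delta_n^2=\max(\epsilon_n^2,s_n)$ and $r_n=\max(\delta_n^2,s_n+\delta_n^2/2)$, so that $\delta_n^2\le r_n\le3\delta_n^2/2$.

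THEOREM 1. *Suppose that Assumptions 1–3 hold, that $r_n\le\delta_0$, and that $\lambda^{-1}\ge4\delta_n^{-2}J_\pi^*$ at every grid weight. Then, for some $a_6>0$ depending only on $a_1,a_3,\alpha$ and $\delta_0$,*

$$\mathrm{pr}\left\{\|\hat p-p\|_1\ge\frac1{2m}+\frac13a_1(m+1)r_n^\alpha\right\}\le\exp(1-a_6nr_n^{2-\beta}). \tag{6}$$

*In particular, if $2s_n\le\epsilon_n^2$ or if $\alpha\le1$, then for every grid weight $\pi$*

$$\mathrm{pr}\left\{\|\hat p-p\|_1\ge\frac1{2m}+\frac12a_1(m+1)\delta_n^{2\alpha}\right\}\le3.5\exp\{-a_6n(\lambda J_\pi^*)^{2-\beta}\}. \tag{7}$$

COROLLARY 1. *Under the conditions for (6), if $n(\lambda J_\pi^*)^{2-\beta}$ stays away from zero, then $E\|\hat p-p\|_1=O\{m^{-1}+a_1(m+1)\delta_n^{2\alpha}\}$, and $\|\hat p-p\|_1$ is of the same order in probability.*

Inequality (7) is Theorem 3 of Wang et al. (2008), whose proof assumes $4s_n<\epsilon_n^2$. Their final step takes a union over the grid, which as written would multiply the right-hand side by $m+1$. Our proof averages over the grid and so yields (7) with no such factor.

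### 3.2. A one-sided bracketing inequality

The following lemma takes the place of the inequality of Shen & Wong (1994), and is proved from first principles in the Appendix. Outer probability is denoted by $\mathrm{pr}^*$.

LEMMA 2. *Let $\mathcal G$ be a class of measurable functions with $|g|\le T$ and $\mathrm{var}\{g(Z)\}\le b^2$. Suppose that $0<2a\le b$, $0<4Tu\le b^2$ and $\int_a^bH_B^{1/2}(w,\mathcal G)\,dw\le n^{1/2}u$. Then*

$$\mathrm{pr}^*\Big(\sup_{g\in\mathcal G}\nu_ng>4a+32u\Big)\le2\exp(-nu^2/b^2).$$

### 3.3. Relation to the published statement

Three conventions above come from the proof in Wang et al. (2008) and do not appear in their statement. This subsection is not used in the proofs.

First, their statement leaves $a_3,a_4,a_5$ unspecified. Their proof takes $a_3$ large enough to bound the variances and applies the Shen–Wong inequality with parameter $1/2$. This calls for $a_4=2^{-6}$ and $a_5=2^{-23/2}$; see the restatement in Kim et al. (2018, Lemma 1). Both values satisfy (5). Since $H_B$ is nonincreasing, any $a_3\ge1$ can be enlarged by a factor $\gamma^2$ at the cost of a factor $2\gamma$ in $a_5$.

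Secondly, their proof assumes $4s_n<\epsilon_n^2<1$ and uses (2) at $\delta=\delta_n^2$. In that case $r_n=\delta_n^2\le\delta_0$, and their capping of $\delta_n^2$ at $1$ has no effect. When $\epsilon_n\to0$, the condition $r_n\le\delta_0$ excludes only finitely many $n$, for which their bound becomes trivial on decreasing $a_6$.

Thirdly, they define $\mathcal F^V(k)$ by $J(f)\le k$, but their proof applies it to functions with $J(f)<kJ_\pi^*$. The definitions agree if $J_\pi^*=1$. Theorem 1 also holds with the printed definition if $J_\pi^*a_4$ and $J_\pi^*a_5$ replace $a_4$ and $a_5$ in (5), as shown at the end of the Appendix. This covers bounded $J_\pi^*$.

The two examples use the hinge loss, with $T=2$, $\beta=0$, $a_2=4$, $\delta_0=1/2$ and $s_n=\epsilon_n^2=4\lambda J_\pi^*=n^{-1/4}$. The right-hand side of (7) then tends to zero.

*Example 1.* With the printed definition and unbounded $J_\pi^*$, (7) can fail whatever the values of $a_3,a_4,a_5$. Let $X$ be uniform on $[0,1]$, let $p=1/2$, and fix an odd $m\ge3$. Put $\theta=a_5^2/a_3$. Let $\mathcal F$ consist of $0$ and the $\pm1$-valued functions that are constant on each of $\lfloor\theta n\rfloor$ equal cells. Take $J(f)=n\|f\|_2^2$ and $f_\pi^*=\bar f_\pi$, so that $J_\pi^*=n$.

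Since $e(f)=|\pi-1/2|\,\|f-\bar f_\pi\|_1$, (2) holds with $\alpha=1$ and $a_1=4m$. For large $n$, (4) holds too: the entropy is zero for $k<n$, while for $k\ge n$ it is at most $\theta n$ and $L_k=1$.

The fraction of cells containing exactly one observation tends in probability to $q=\theta^{-1}e^{-1/\theta}$. Fitting these observations outweighs the vanishing penalty. Thus, with probability tending to one, every $\hat f_\pi$ reproduces each such label that has positive weight, and $|\hat p-p|\ge1/3$ on these cells. If $m>3/(2q)$, the probability in (7) tends to one.

*Example 2.* For large $\alpha$, (7) needs a restriction on $s_n$. Take $m=1$, $\alpha=40$, $a_1=1$, $s=s_n$, $q=3s^{40}$ and $\eta=s^{41}$. Let $X$ take three values with probabilities $(1/2,1/2-q,q)$, and let $p=(\eta,1-\eta,1-\eta)$. Let $\mathcal F$ consist of

$$(1,1-2s,1),\qquad(1,1-2.2s,-1),\qquad(-1,-1,-1).$$

These vectors are linearly independent, so some squared Hilbert norm gives them penalties $1$, $0.1$ and $1$. Take the first as $f_0^*$ and the third as $f_1^*$. At $\pi=0$ the first two have excess risks asymptotic to $s$ and $1.1s$, and Assumptions 1–3 hold for large $n$ because $1.1^{40}>6$.

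Their penalized excess risks are asymptotic to $1.25s$ and $1.125s$. Hence, with probability tending to one, $\hat p=(1/2,1/2,0)$ and

$$\|\hat p-p\|_1=1/2+q/2-\eta>1/2+s^{40}.$$

No $a_6$ depending only on the constants in the assumptions can therefore give (7).

## APPENDIX

### Proofs

*Proof of Lemma 1.* Fix $x$, and regard $\pi^*+\pi_*$ as a function of the $m+1$ signs. If the $j$th sign is switched from $-1$ to $1$, then $\pi^*$ is unchanged or rises to $\pi_j$, and $\pi_*$ is unchanged or rises from $\pi_j$. Their sum changes by at most $\pi_j+(1-\pi_j)=1$, so a switch in either direction moves the estimate by at most $1/2$.

The Bayes signs give $\pi^*\le p(x)\le\pi_*\le\pi^*+1/m$, and hence an error of at most $1/(2m)$. Therefore $|\hat p(x)-p(x)|$ is at most $1/(2m)$ plus half the number of wrong signs. The $j$th sign is wrong on a set of probability $D_{\pi_j}/2$, and integration gives the result. □

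*Proof of Lemma 2.* Consider first a single function $h$. If $v,\xi>0$, $\|h\|_2\le v$ and $h\ge-v(n/\xi)^{1/2}$, then

$$\mathrm{pr}\{\nu_nh>2v(\xi/n)^{1/2}\}\le e^{-\xi}. \tag{A1}$$

Indeed, let $\theta=(\xi/n)^{1/2}/v$, so that $-\theta h\le1$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$E\exp(n\theta\nu_nh)\le\{e^{\theta Ph}(1-\theta Ph+\theta^2v^2)\}^n\le e^{\xi},$$

and Markov's inequality at level $e^{2\xi}$ gives (A1). For $h\ge0$, (A1) holds for every $\xi>0$.

Let $w_i=2^{-i}b$, and let $K\ge0$ be the last index with $w_K\ge2a$, so that $w_K<4a$. Put $t=nu^2/b^2$, $H_i=H_B(w_i,\mathcal G)$ and $t_i=H_i+t$. Because $H_B(w,\mathcal G)\ge H_i$ on $[w_i/2,w_i]$,

$$\sum_{i=0}^Kw_it_i^{1/2}\le2\int_a^bH_B^{1/2}(w,\mathcal G)\,dw+2bt^{1/2}\le4n^{1/2}u. \tag{A2}$$

For each $i\le K$, fix a smallest cover by brackets of width at most $w_i$, and assign to each $g\in\mathcal G$ a bracket containing it. Let $l_i$ be the pointwise maximum of $-T$ and the lower ends assigned to $g$ at levels $0,\dots,i$. Then

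$$-T\le l_0\le l_1\le\dots\le l_K\le g,\qquad\|g-l_i\|_2\le w_i.$$

Define the links $h_0=l_0-Pl_0$ and $h_i=l_i-l_{i-1}$ for $i\ge1$. Each $h_i$ meets the conditions of (A1) with $v=2w_i$ and $\xi=t_0+\dots+t_i$. For $i\ge1$, this is because $0\le h_i\le g-l_{i-1}$. For $i=0$, we have $\|h_0\|_2\le\|g-Pg\|_2+\|g-l_0\|_2\le2b$ and $h_0\ge-2T$, while (A2) gives $2b(n/t_0)^{1/2}\ge b^2/(2u)\ge2T$.

As $g$ varies, $h_i$ ranges over at most $\exp(H_0+\dots+H_i)$ functions. The event in (A1) therefore occurs for some link with probability at most

$$\min\Big\{1,\sum_{i\ge0}e^{-(i+1)t}\Big\}\le2e^{-t}.$$

Suppose that it occurs for no link. Since $g\ge l_K$, we have $\nu_n(g-l_K)\le P(g-l_K)\le4a$. Hence, for every $g\in\mathcal G$,

$$\nu_ng\le4a+4n^{-1/2}\sum_{i=0}^Kw_i\sum_{j=0}^it_j^{1/2}\le4a+8n^{-1/2}\sum_{j=0}^Kw_jt_j^{1/2}\le4a+32u,$$

by (A2). □

*Proof of Theorem 1.* Fix a grid weight $\pi$. For $r\ge2r_n$, let $\mathcal G_r=\{g_f:f\in\mathcal F,\ e(f)\le r,\ \lambda J(f)\le r\}$. We first show that, with $c=2^{-22}/a_3$,

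$$\mathrm{pr}^*\Big(\sup_{g\in\mathcal G_r}\nu_ng>r/12\Big)\le2\exp(-cnr^{2-\beta}). \tag{A3}$$

Outside a fixed null set $|g_f|\le T$, so we may assume that $r<24T$. Put $L=\min(r,1)$ and apply Lemma 2 with

$$a=2^{-6}L,\qquad b^2=a_3L^\beta,\qquad u=2^{-11}r.$$

By (5), $2a\le b$ and $4Tu\le\max(T^2,1)L\le b^2$. If $r\le\delta_0$, then (3) applied to $f$ and $f_\pi^*$ gives $\mathrm{var}(g_f)\le4a_2r^\beta\le b^2$. Otherwise $\mathrm{var}(g_f)\le T^2\le a_3\delta_0\le b^2$.

For the entropy condition, choose $k\ge2$ with $\epsilon_n^2+\lambda(k/2-1)J_\pi^*=r$. Then $L_k=L$ and $\lambda kJ_\pi^*\ge2(r-\epsilon_n^2)\ge r$. Thus $\mathcal G_r\subset\mathcal F^V(k)$, and (4) bounds the integral by $n^{1/2}u$. Since $4a+32u\le5r/64<r/12$ and $u^2/b^2\ge cr^{2-\beta}$, (A3) follows.

Next we bound the mean of $W_\pi=\{D_\pi/(a_1r_n^\alpha)-1\}_+$. By (2), $W_\pi=0$ unless $e(\hat f_\pi)>r_n$. In that case $e(\hat f_\pi)+\lambda J(\hat f_\pi)\in(r/2,r]$, where $r=2^ir_n$ for some $i\ge1$, and so $g_{\hat f_\pi}\in\mathcal G_r$. Because $\hat f_\pi$ minimizes (1) and $V^T\le V$,

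$$P_ng_{\hat f_\pi}+\lambda J(\hat f_\pi)\le\lambda J_\pi^*\le\delta_n^2/4.$$

Also $Pg_{\hat f_\pi}\ge e(\hat f_\pi)-s_n$ and $s_n+\delta_n^2/4\le r_n-\delta_n^2/4\le5r_n/6$. It follows that

$$\nu_ng_{\hat f_\pi}>r/2-5r_n/6\ge r/12,$$

so (A3) bounds the probability that the index $i$ occurs. When it occurs, $D_\pi\le(a_1+2\delta_0^{-\alpha})r^\alpha$, by (2) if $r\le\delta_0$ and by $D_\pi\le2$ otherwise. Write $C=1+2/(a_1\delta_0^\alpha)$ and $\tau=cnr_n^{2-\beta}$. As $2-\beta\ge1$,

$$E(W_\pi)\le\Psi(\tau),\qquad\Psi(\tau)=2C\sum_{i\ge1}2^{i\alpha}\exp(-2^i\tau). \tag{A4}$$

Finally, let $\bar W$ be the average of $W_\pi$ over the grid. Lemma 1 gives

$$\|\hat p-p\|_1\le\frac1{2m}+\frac14a_1(m+1)r_n^\alpha(1+\bar W). \tag{A5}$$

The probability $Q$ in (6) is therefore at most $\mathrm{pr}(\bar W\ge1/3)\le3\Psi(\tau)$. For $\tau\ge1$, termwise comparison gives $\Psi(\tau)\le e^{1-\tau}\Psi(1)$. Hence $Q\le e^{A-\tau}$ for every $\tau>0$, where $A=1+\log\max\{1,3\Psi(1)\}$. Since $A\ge1$, we have $Q\le Q^{1/A}\le e^{1-\tau/A}$, which is (6) with $a_6=c/A$.

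If $2s_n\le\epsilon_n^2$ or $\alpha\le1$, then $r_n^\alpha/3\le\delta_n^{2\alpha}/2$. Together with $r_n\ge\lambda J_\pi^*$ and $\exp(1)<3.5$, this gives (7). □

*Proof of Corollary 1.* Take expectations in (A5), and use (A4) and $r_n\le3\delta_n^2/2$. The function $\Psi$ is finite and decreasing on $(0,\infty)$, and $\tau\ge cn(\lambda J_\pi^*)^{2-\beta}$ stays away from zero. Markov's inequality gives the statement in probability. □

*Remark.* For the printed definition of $\mathcal F^V(k)$, with the constants given in § 3.3, only the choice of $k$ in the proof of (A3) changes. Solve $\epsilon_n^2+\lambda(k/2-1)J_\pi^*=J_\pi^*r$. Then $\lambda k\ge r$ and $L\le L_k\le J_\pi^*L$, so (4) again bounds the entropy integral of $\mathcal G_r$ over $[a,b]$ by $n^{1/2}u$.

## REFERENCES

AISTLEITNER, C. (2011). Covering numbers, dyadic chaining and discrepancy. *J. Complexity* **27**, 531–40.

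BASS, R. F. (1985). Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahr. verw. Geb.* **70**, 591–608.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Prob.* **6**, 899–929.

KÄMPER, M., SCHUMACHER, C., SCHWARZENBERGER, F. & VESELIĆ, I. (2026). Quantitative concentration inequalities for the uniform approximation of the IDS. arXiv:2602.18214.

KIM, Y., OHN, I. & KIM, D. (2018). Fast convergence rates of deep neural networks for classification. arXiv:1812.03599.

MASSART, P. & NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34**, 2326–66.

MAURER, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**, Article 15.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Prob.* **15**, 897–919.

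PANCHENKO, D. (2002). Some extensions of an inequality of Vapnik and Chervonenkis. *Electron. Commun. Prob.* **7**, 55–65.

POLLARD, D. (2002). Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Prob. Statist.* **38**, 1039–52.

SHEN, X. & WONG, W. H. (1994). Convergence rate of sieve estimates. *Ann. Statist.* **22**, 580–615.

STEINWART, I. & CHRISTMANN, A. (2008). *Support Vector Machines*. New York: Springer.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press.

WANG, J., SHEN, X. & LIU, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* **95**, 149–67.
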